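# The Price of Approximate Distance Oracles in Embeddings into ℓ_p

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourgain's embedding computes the image of a vertex from polylogarithmically many exact distances to sets. Banihashem et al. (2025) observed that its analysis fails when these distances come from an approximate oracle, and built their fully dynamic embedding from trees instead. We show how far the oracle approach can go.

Consider graphs with polynomially bounded weights. Suppose each image is computed from a shared random seed, at most $n^{0.99}$ bits of read-only information about the graph, and $Q$ calls to a black-box $(1+\epsilon)$-approximate vertex-to-set distance oracle. For $\epsilon\le1/\log^Cn$, with $C$ a constant, and $1/\epsilon\le Q\le n$, the optimal distortion is
$$2^{\Theta\left(\frac{\log n}{\log Q\,\cdot\,\log(1/\epsilon)}\right)},$$
up to a factor $O(\log^2n)$. The lower bound is unconditional and holds for expected distortion into any metric space. The upper bound holds in every $\ell_p$, for all pairs at once with high probability. We also give bounds of matching form for oracles with approximation factor $2\le\alpha\le Q$.

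## 1. Introduction

A metric embedding represents the vertices of a graph by vectors whose distances approximate shortest-path distances. Bourgain (1985) showed that distortion $O(\log n)$ is always achievable in $\ell_p$. In the version of Linial et al. (1995), the coordinates of a vertex are its distances to $O(\log^2n)$ random sets. Each vector can thus be evaluated on its own, given access to distances.

This property matters when the graph changes. Under edge insertions and deletions, writing down every changed vector takes $\Omega(n)$ time per update (Banihashem et al., 2024; 2025), so vectors must be evaluated on demand. Banihashem et al. (2025) do this using the dynamic trees of Forster et al. (2021). For polynomial weights and any fixed $k\ge2$, they obtain expected distortion $(\log n)^{O(k)}$, update time $m^{1/k+o(1)}$ and polylogarithmic query time.

They first consider a simpler candidate, which reads Bourgain's coordinates from dynamic distance oracles. They discard it because a relative error $\epsilon$ in a long distance can overwhelm the distance between two nearby vertices. That objection concerns one formula, and there is reason to hope for a repair. When distances are computed for all vertices at once, accuracy $1+1/\mathrm{polylog}(n)$ suffices for polylogarithmic expected distortion (Becker et al., 2020). A repair that worked one vertex at a time would give a general reduction from embeddings to distance oracles.

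We show that no such black-box reduction exists with polylogarithmic parameters and $n^{1-\Omega(1)}$ bits of additional memory, and we find the trade-off that holds in its place.

### 1.1. Our Results

An *$\alpha$-oracle* returns the distance from any vertex to any vertex set within a factor $\alpha$. A *$(Q,s)$-algorithm* computes the image of a vertex from $Q$ adaptive oracle calls, a shared seed, and $s$ bits of read-only memory that may depend arbitrarily on the graph. Section 2 gives the definitions. Weights are polynomially bounded throughout, and we write $Q=n^{1/q}$.

**Theorem 1.1.** *There is a constant $C$ such that, for $\log^Cn\le Q\le n$ and $p\in[1,\infty]$, there are $(Q,0)$-algorithms that embed into $\ell_p$ of dimension $O(\log^3n)$ and, with high probability, have distortion*

1. *$2^{O(q/\log(1/\epsilon))}\cdot O(\log^2n)$, given a $(1+\epsilon)$-oracle with $0<\epsilon\le1/\log^Cn$;*
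2. *$\alpha^{O(q)}\cdot O(\log^2n)$, given an $\alpha$-oracle with $2\le\alpha\le Q$.*

Our main result is the corresponding lower bound.

**Theorem 1.2.** *For every $\gamma>0$ there are $c,q_0>0$ with the following property. Let $\log n\le Q\le n$ and $s\le n^{1-\gamma}$. On connected graphs with weights in $\{1,\dots,n\}$, every $(Q,s)$-algorithm, into any metric space, has expected distortion at least*

1. *$c\cdot2^{cq/\log(1/\epsilon)}$ for $(1+\epsilon)$-oracles, if $1/Q\le\epsilon\le1/2$;*
2. *$c\cdot\alpha^{cq}$ for $\alpha$-oracles, if $2\le\alpha\le Q$ and $q\ge q_0$.*

For $s\le n^{1-\gamma}$, the theorems have three consequences.

- **Polylogarithmic parameters fail.** If $Q$ and $1/\epsilon$ are polylogarithmic, the distortion is $n^{\Omega(1/(\log\log n)^2)}$. With exact distances it is $O(\log n)$.
- **A three-way trade-off.** The least possible value of the maximum of $Q$, $1/\epsilon$ and the distortion is $2^{\Theta((\log n)^{1/3})}$.
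- **Exponential dependence on $q$ is necessary.** With a $(\log n)$-oracle, $Q\ge\log^Cn$ and $q\ge q_0$, the optimal distortion is $(\log n)^{\Theta(q)}$.

These are results about black-box reductions. Theorem 1.1 counts oracle calls and claims no update time. Theorem 1.2 does not cover algorithms with linear memory of their own, such as the tree-based one. Some memory restriction is unavoidable, since $n\,\mathrm{polylog}(n)$ bits can store Bourgain's embedding.

### 1.2. Overview of Techniques

**Repairing a coordinate.** A noisy coordinate is Lipschitz up to an additive error. We reduce this error in stages, re-extending the function from nearby sample points by the formula of McShane (1934). Each vertex may use only the few samples in its Thorup–Zwick bunch. Passing from one sampling density to the next can therefore cost a constant factor in slope, and there are $O(q)$ densities. Each stage averages over $\Theta(\log(1/\epsilon))$ scales, which reduces this cost to $1+O(1/\log(1/\epsilon))$ per density.

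**Hiding a shortcut.** Take a chain of about $1/\epsilon$ links and shorten one link by two percent. Far from the chain, the change is within the oracle's tolerance. Near the chain we place large clusters, called beacons, which mask smaller clusters in set queries. An endpoint of the shortened link can discover only the beacons in a cone above it, and the shortcut changes no distance to these. The algorithm must therefore place the chain without knowing which link is short, and it loses a constant factor.

**Recursion.** We repeat the construction inside a random link. A repetition uses $O(\log(1/\epsilon))$ tiers of clusters, whose sizes fall by $\mathrm{poly}(Q)$ per tier. So $n$ vertices allow $\Omega(q/\log(1/\epsilon))$ repetitions, and their losses multiply.

Appendix A credits the earlier ideas used in these arguments.

## 2. Preliminaries

**Notation.** The graph has vertex set $V=[n]$ and metric $d$, with distances between distinct vertices in $[1,n^{O(1)}]$. Different components are at a large polynomial default distance. We put $d(S,v)=\min_{z\in S}d(z,v)$, $d(\emptyset,v)=\infty$ and $x_+=\max\{x,0\}$. Logarithms are to base 2, and $n$ is sufficiently large. High probability means $1-n^{-a}$ for any desired constant $a$.

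**Oracle model.** An $\alpha$-oracle is any function $\hat d$, fixed before the seed is drawn, with
$$d(S,v)\le\hat d(S,v)\le\alpha\,d(S,v)\qquad(S\subseteq V,\ v\in V).$$
We write $\hat d(z,v)$ when $S=\{z\}$. Three calls simulate a distance query in the graph with $S$ contracted, which is the operation used by the candidate algorithm of Banihashem et al. (2025).

A $(Q,s)$-algorithm has a random seed and an $s$-bit memory, which is any function of the seed, the graph and the oracle. Given $v$, it reads the seed and memory, makes at most $Q$ adaptive calls with arbitrary arguments, and outputs a point $\rho(v)$ of a fixed metric space. Evaluating $\rho$ does not change the memory. Computation is free. The model thus includes dynamic algorithms that see every update, spend unlimited time on it, and keep $s$ bits besides the seed and the oracle.

**Embedding.** A map has distortion $D$ if $d(u,v)\le\operatorname{dist}(\rho(u),\rho(v))\le D\,d(u,v)$ for all $u,v$. An algorithm has *expected distortion* $D$ if, for every graph and oracle, $\rho$ is non-contractive with probability at least $3/4$ and $\mathbb E[\operatorname{dist}(\rho(u),\rho(v))]\le D\,d(u,v)$ for all $u,v$.

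Theorem 1.1 also gives this second guarantee. Stop after $Q$ calls and truncate coordinates at a suitable polynomial. The failure event then contributes at most 1 to each expectation.

## 3. Embedding from Approximate Distances

This section and the next prove Theorem 1.1(1). Part 2 is proved in Appendix B.1.

Let $N=Q^{1/4}$ and $H=\lceil4q\rceil$. Set $S_0=V$ and $S_H=\emptyset$. For $0<k<H$, obtain $S_k$ by keeping each vertex of $S_{k-1}$ with probability $1/N$. Write $D_k(v)=d(S_k,v)$ and $\hat D_k(v)=\hat d(S_k,v)$.

**Lemma 3.1.** *Given an $\alpha$-oracle with $\alpha>1$, with high probability the following holds for all $v$. Using $O(N\log^3n)$ calls, one can find a set $X(v)$ of size $O(N\log^2n)$ that contains, for every $k<H$, all $z\in S_k$ with $d(v,z)\le D_{k+1}(v)/\alpha^3$.*

*Proof.* With high probability, each bunch $\{z\in S_k:d(v,z)<D_{k+1}(v)\}$ has size $O(N\log n)$ (Thorup & Zwick, 2005). Indeed, for $k<H-1$ its size is dominated by a geometric variable of mean $N$, and $|S_{H-1}|$ is binomial with mean at most $N$.

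Split $S_k$ recursively into halves, entering a nonempty part $S'$ only if $\hat d(S',v)\le\hat D_{k+1}(v)/\alpha^2$. Every required vertex is reached. Every part entered contains $v$ or a member of the bunch. The search has depth $O(\log n)$, and $H=O(\log n)$. □

The main step turns a noisy coordinate into a Lipschitz one. Let $B=2^h$ be the largest power of two with $B^9\le1/\epsilon$, and put $\mu=1/B$. For large $C$ we have $B\ge\log^2n$.

**Lemma 3.2.** *For every nonempty $S\subseteq V$ and $1\le R\le n^{O(1)}$ there is a function $f_{S,R}:V\to\mathbb R$ such that:*

1. *$|f_{S,R}(v)-\min\{d(S,v),R\}|\le R/B$ for all $v$;*
2. *$f_{S,R}$ has Lipschitz constant $2^{O(1+H/h)}$;*
3. *$f_{S,R}(v)$ is determined by the seed and the values $\hat d(z,y)$, $\hat D_k(y)$ and $\hat d(S,y)$ for $y,z\in X(v)$.*

**Scales and slopes.** Let $r_j=R/B^{3+5j}$, and let $J=O(\log n)$ be the first index with $Br_J<1$. With $\chi(x)=\min\{1,(4x-1)_+\}$, define
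$$\nu_j(y)=\sum_{0<k<H}\chi\left(\frac{\hat D_k(y)}{B^3r_j}\right).$$
This is a smoothed count of the sampling densities already passed. It is nondecreasing in $j$ and lies in $[0,H]$. Define slopes by $\lambda_0(y)=2$ and
$$\lambda_{j+1}(y)=(1+4\mu)\left(1+272\,\frac{\nu_{j+1}(y)-\nu_j(y)}h\right)\lambda_j(y).$$

**One stage.** Start from $f_0(y)=\min\{\hat d(S,y),R\}$. To define $f_{j+1}$, choose units in which $r_j=1$. For $0\le k<H$, let $a_k(y)$ be $\min_{z\in S_k}\hat d(z,y)$ clipped to $[1,B]$, and let
$$b_k(y)=(1-\mu)\min\{\hat D_{k+1}(y),B\}.$$
Call $k$ *active* at $y$ if $a_k(y)<b_k(y)$.

For $t\in\{1,2,4,\dots,B/2\}$, let $m_{k,t}(y)$ be the length of $[a_k(y),b_k(y)]\cap[t,2t]$, which is zero for inactive $k$. Put
$$\omega_{k,t}(y)=\frac{m_{k,t}(y)}{\sum_im_{i,t}(y)},\qquad w_k(y)=\sum_t\omega_{k,t}(y).$$
Lemma 4.2 shows that the denominators are positive, so $\sum_kw_k(y)=h$. For active $k$, define
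$$F_k(y)=\min_{\substack{z\in S_k\\ \hat d(z,y)<b_k(y)}}\Big\{w_k(y)\big(f_j(z)+\lambda_j(z)\hat d(z,y)\big)+20\lambda_j(z)\big(\hat d(z,y)-a_k(y)\big)_+\Big\}.\tag{1}$$
We call the second term the *penalty*. Set $F_k(y)=0$ for inactive $k$, and let
$$f_{j+1}(y)=\frac1h\sum_kF_k(y),\qquad f_{S,R}=f_J.$$

**The embedding.** Let $\mathcal S$ consist of $\Theta(\log n)$ independent random sets of density $2^{-i}$ for each $1\le i\le\lceil\log n\rceil$.

> **Algorithm 1: Query($v$)**
> 1. Find $X(v)$ by Lemma 3.1.
> 2. Ask for $\hat d(z,y)$, $\hat D_k(y)$ and $\hat d(S,y)$, for all $y,z\in X(v)$, $k<H$ and $S\in\mathcal S$.
> 3. Return the coordinates $f_{S,R}(v)/|\mathcal S|^{1/p}$, for all nonempty $S\in\mathcal S$ and all powers of two $R\ge1$ up to twice the polynomial distance bound.

## 4. Analysis

**Lemma 4.1.** *For $j\le J$ we have $\lambda_j(y)\le\Lambda:=O(e^{272H/h})$ and $\lambda_j(y)\le2B^j$. If $d(y,z)\le2Br_j$, then $(1-\mu)\lambda_j(y)\le\lambda_j(z)\le(1+\mu)\lambda_j(y)$.*

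*Proof.* The first bound follows by telescoping $\nu_j$, since $(1+4\mu)^J=O(1)$. The second holds because each stage multiplies the slope by $O(H)\le B$.

The function $\chi$ is 4-Lipschitz and constant beyond $1/2$. For $i\le j$, this gives
$$|\nu_i(y)-\nu_i(z)|\le H\big(4\epsilon+8B^{-2-5(j-i)}\big).$$
Summing over $i$, we get $|\ln\lambda_j(y)-\ln\lambda_j(z)|=O(HJ\epsilon+H/B^2)\le\mu/2$. □

We prove by induction on $j$ that
$$|f_j(u)-f_j(v)|\le(1-2\mu)\lambda_j(v)\big(d(u,v)+r_j/B^2\big)\quad\text{whenever }d(u,v)\le2Br_j.\tag{2}$$
This holds for $j=0$ because $\epsilon R\le r_0/B^2$. Assume it for some $j<J$. Use units with $r_j=1$, and write $f=f_j$, $f'=f_{j+1}$ and $\lambda=\lambda_j$.

**Lemma 4.2.** *At every vertex, $\sum_km_{k,t}\ge t/2$ for all $t$, and $w_k\le4(b_k-a_k)/a_k$ for all active $k$.*

*Proof.* Let $c_k$ be $D_k$ clipped to $[1,B]$. The intervals $[c_k,c_{k+1}]$ cover $[1,B]$. When $c_k<c_{k+1}$, we have $a_k\le(1+\epsilon)c_k$ and $b_k\ge(1-\mu)c_{k+1}$. So a point of $[t,2t]$ outside all intervals $[a_k,b_k]$ is within $3\mu t$ of some $c_k$. Such points have total length at most $6(H+1)\mu t\le t/2$.

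If $m_{k,t}>0$, then $t>a_k/2$, so $\omega_{k,t}\le4m_{k,t}/a_k$. Sum over $t$. □

Put $e(y,z)=f(z)+\lambda(z)\hat d(z,y)-f(y)$. For $d(y,z)\le2B$, inequality (2) and Lemma 4.1 give
$$\lambda(y)\big(\mu\,\hat d(z,y)-B^{-2}\big)\le e(y,z)\le\lambda(y)\big(2\hat d(z,y)+B^{-2}\big).\tag{3}$$

**Lemma 4.3.** *Let $k$ be active at $y$. The minimum in (1) is unchanged if $z$ ranges over all vertices of $S_k$ within distance $2B$ of $y$. Every minimizer satisfies $|e(y,z)|\le3\lambda(y)a_k(y)$, and*
$$|F_k(y)-w_k(y)f(y)|\le3\lambda(y)w_k(y)a_k(y).$$

*Proof.* Subtract $w_kf(y)$ from the expression being minimized. This leaves $w_ke(y,z)$ plus the penalty. The vertex of $S_k$ with the smallest estimate has no penalty, so by (3) its value is at most $3\lambda(y)w_ka_k$.

Every $z$ in the enlarged range has $e(y,z)\ge-\lambda(y)a_k$. If $\hat d(z,y)\ge b_k$, its penalty exceeds $16\lambda(y)(b_k-a_k)\ge4\lambda(y)w_ka_k$, so it is not a minimizer. The remaining claims follow from these upper and lower bounds, since $w_k>0$. □

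Summing over $k$ bounds the movement in one stage. In the original units,
$$|f_{j+1}(y)-f_j(y)|\le3\lambda_j(y)Br_j.\tag{4}$$

**Lemma 4.4.** *Let $d(u,v)\le B$, and put $\delta=d(u,v)+B^{-7}$ and $\bar\lambda=(1+\mu)\lambda(v)$. If $A$ indices are active at $u$ or $v$, then*
$$|f'(u)-f'(v)|\le\bar\lambda\delta\left(1+\frac{136A}h+24\cdot\mathbf 1[\delta>1]\right).$$

*Proof.* Let $\Delta$ denote the value at $u$ minus the value at $v$. We have $|\Delta a_k|,|\Delta b_k|\le\delta$. Also $|\hat d(z,u)-\hat d(z,v)|\le\delta$ for every $z$ within $2B$ of both vertices.

Let $\bar a_k=\max\{a_k(u),a_k(v)\}$. We claim that each of the $A$ indices satisfies
$$\Delta F_k-f(v)\Delta w_k\le\bar\lambda\big(w_k(u)\delta+4\bar a_k|\Delta w_k|+40\delta\big).\tag{5}$$

- Suppose $k$ is active at both vertices. By Lemma 4.3, a minimizer $z$ at $v$ may be used at $u$. The left side is then at most $w_k(u)\bar\lambda\delta+e(v,z)\Delta w_k+40\bar\lambda\delta$, and $|e(v,z)|\le3\bar\lambda\bar a_k$.
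- Suppose $k$ is active only at $v$. Lemma 4.3 bounds the left side by $3\bar\lambda a_k(v)w_k(v)$, and $w_k(v)=|\Delta w_k|$.
- Suppose $k$ is active only at $u$. Lemma 4.3 and (2) bound it by $\bar\lambda w_k(u)(3a_k(u)+\delta+B^{-2})$, and $w_k(u)=|\Delta w_k|$.

It remains to bound $\sum_k\bar a_k|\Delta w_k|$. Interval endpoints move by at most $\delta$, so $\sum_{k,t}|\Delta m_{k,t}|\le2A\delta$. By Lemma 4.2,
$$\sum_k|\Delta\omega_{k,t}|\le\min\Big\{2,\ \frac4t\sum_k|\Delta m_{k,t}|\Big\}.$$
Moreover, $\Delta\omega_{k,t}\ne0$ implies $\bar a_k\le2t+\delta$. The scales $t\ge\delta$ therefore contribute at most $24A\delta$ in total to $\sum_{k,t}\bar a_k|\Delta\omega_{k,t}|$. Each scale $t<\delta$ contributes at most $6\delta$, and there are no such scales if $\delta\le1$.

Now sum (5), use $\sum_kw_k=h$ at both vertices, and divide by $h$. Exchanging $u$ and $v$ gives the other direction, because $\bar\lambda$ bounds every slope used in either direction. □

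**Completing the induction.** Let $d(u,v)\le2Br_{j+1}=2B^{-4}$, and let $g$ count the indices $k$ with $D_k(v)\in[B^{-2},2B]$. Each such index contributes 0 to $\nu_j(v)$ and 1 to $\nu_{j+1}(v)$. Hence $\nu_{j+1}(v)-\nu_j(v)\ge g$. We claim that
$$|f'(u)-f'(v)|\le\bar\lambda\delta(1+272g/h).\tag{6}$$

An index active at $u$ or $v$ has $D_k(v)\le2B$ and $D_{k+1}(v)\ge1/2$. All but the smallest such index are counted by $g$, so $A\le g+1$. If $g\ge1$, Lemma 4.4 gives (6).

If $g=0$, exactly one $k$ has $D_k(v)<B^{-2}$ and $D_{k+1}(v)>2B$. It is the only active index at either vertex $y\in\{u,v\}$, and it has $a_k=1$ and $w_k=h$. By (3), the nearest $z\in S_k$ has $e(y,z)\le5\lambda(y)/B^2$. Every candidate with $\hat d(z,y)\ge1/2$ has a larger value. So a minimizer at one vertex has estimate below $1/2$ there, and has no penalty at either vertex. Using it at the other vertex gives (6).

Finally, $1+\mu\le(1-2\mu)(1+4\mu)$ and $B^{-7}=r_{j+1}/B^2$. Thus (6) implies (2) for $j+1$.

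*Proof of Lemma 3.2.* We return to the original units.

**Accuracy.** By (4) and $\lambda_j\le2B^j$, all stages together move a value by at most $7R/B^2$. The initial error is at most $\epsilon R$. The sum is at most $R/B$.

**Lipschitz constant.** For $u\ne v$, let $i\le J$ be the first index with $d(u,v)>Br_i$. By (4), $f_J$ and $f_i$ differ everywhere by at most $4\Lambda Br_i\le4\Lambda d(u,v)$. If $i=0$, then $|f_0(u)-f_0(v)|\le d(u,v)+\epsilon R\le2d(u,v)$. Otherwise Lemma 4.4 applies at stage $i-1$, with $\delta\le2d(u,v)$ and $A\le H$. It gives $|f_i(u)-f_i(v)|=O(\Lambda(1+H/h))\,d(u,v)$.

**Locality.** Unroll the recursion for $f_J(v)$. If it needs $f_{j+1}(y)$, then
$$d(v,y)\le\sum_{i>j}Br_i\le2r_j/B^4.$$
To find the active indices at $y$ and evaluate (1), we need only the vertices $z\in S_k$ with $\hat d(z,y)<b_k(y)$, for those $k$ with $b_k(y)>r_j$. For such $k$, put $P=D_{k+1}(y)>r_j$. If $P=\infty$, then $S_k\subseteq X(v)$. Otherwise,
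$$d(v,z)\le\big((1-\mu)(1+\epsilon)+2B^{-4}\big)P\le\frac{(1-2B^{-4})P}{(1+\epsilon)^3}\le\frac{D_{k+1}(v)}{(1+\epsilon)^3}.$$
So the recursion never leaves $X(v)$. □

*Proof of Theorem 1.1(1).* With high probability, Algorithm 1 makes $O(N^2\log^4n)\le Q$ calls. There are $O(\log n)$ values of $R$, so its expansion is at most $2^{O(H/h)}\cdot O(\log n)$.

For the contraction we use the following form of Bourgain's theorem (Linial et al., 1995). For any fixed metric $d'$ on $V$, with high probability all pairs satisfy
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S,\ S\ne\emptyset}|d'(S,u)-d'(S,v)|=\Omega\left(\frac{d'(u,v)}{\log n}\right).$$
Apply it to each metric $\min\{d,R\}$. Given $u\ne v$, take $R\in[d(u,v),2d(u,v))$. By Lemma 3.2(1) and the power mean inequality, the images are at distance at least
$$\Omega(d(u,v)/\log n)-2R/B=\Omega(d(u,v)/\log n).$$
Rescale the embedding, and note that $H/h=O(q/\log(1/\epsilon))$. □

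## 5. Lower Bound

We prove Theorem 1.2(1), first treating deterministic algorithms without memory. Part 2 uses the same argument with a simpler gadget (Appendix B.2). The notation of Sections 3 and 4 is no longer in use.

### 5.1. The Gadget

Let $K=2^\eta$ satisfy $1/\epsilon\le K<2/\epsilon$. Equip the plane with the norm
$$\|(\xi,y)\|=\max\{|\xi|,\ 0.9|\xi|+|y|\}.$$
The gadget has two *terminals*, $(-K,0)$ and $(2K,0)$, and $3K$ *inner points* arranged in tiers:

- Tier 0 consists of the *chain points* $(i,0)$ for $i=0,\dots,K$.
- For $1\le\tau\le\eta+1$, tier $\tau$ has one *beacon* above the midpoint of each dyadic subinterval of $[0,K]$ of length $2^{\tau-1}$. Its height is $2^{\tau-2}$.

A *link* is a pair of consecutive points on the horizontal axis. The $K$ unit links have *target length* $0.98$, and the two long links have target length $K$. The targets sum to $2.98K$, while the terminals are $3K$ apart.

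Let $g_e$ be the shortest-path metric obtained from the norm by adding an edge along the link $e$ with its target length. The *cone* of a chain point $x=(i,0)$ is the set of inner points $(\xi,y)$ with $|\xi-i|\le8y$.

**Lemma 5.1.** *Let the chain point $x$ be an endpoint of $e$.*

1. *On the cone of $x$, the metric $g_e$ agrees with the norm.*
2. *Let $a$ lie in the cone, and let $c$ be an inner point outside it whose tier is at least that of $a$. Then the cone contains a point $b$, of higher tier than $c$, with $g_e(a,b)\le g_e(a,c)$.*

*Proof.* For the first claim we may assume that $e$ is a unit link. A beacon of height $y$ in the cone has horizontal offset at most $8y+1\le10y$ from both ends of $e$. In that range the norm equals $0.9|\xi|+|y|$. The beacon's distances to the two ends thus differ by at most $0.9$, and the new edge shortens no path from it. Any two distinct points of the cone include a beacon.

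For the second claim, note that the new edge reduces distances by at most $0.02$. If $c$ has tier 0, then $a=x$ and $g_e(a,c)\ge0.98$. An adjacent tier-1 beacon is at distance $0.95$ from $a$.

Otherwise, let $y\ge1/2$ be the height of $c$. The single top beacon lies in every cone, so there is a tier just above that of $c$. Choose $b$ in this tier whose interval contains the first coordinate of $a$. It has height $2y$ and offset at most $10y$ from $x$, so it lies in the cone.

- If $a$ and $c$ have the same tier, then $\|a-b\|=1.9y$ and $\|a-c\|\ge2y$.
- If $a$ has lower tier, its offset from $x$ is at most $4y$. Then $\|a-b\|\le3.8y$ and $\|a-c\|>4y$.

Both gaps exceed $0.02$. □

### 5.2. The Hard Instance

Let $M=C_0Q^6$ for a large integer constant $C_0$, and assume $n\ge M^2$. Let $L$ be the largest integer with $M^{L(\eta+2)+2}\le n$. Put $U=(300K)^{L+1}$, so that $5U\le n$.

**Types.** We build metric spaces $(\mathcal T_j,d_j)$, whose points we call *types*. The space $\mathcal T_0$ has two points at distance $U$, which we regard as chain points of level 0. They form the link $e_0$, with target $t_0=U$. For $j=1,\dots,L$:

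1. Scale a gadget by $u_j=t_{j-1}/(3K)$ and identify its terminals with the ends of $e_{j-1}$. Its inner points are the types of *level $j$*. Let $d_j$ be the shortest-path metric on the union $\mathcal T_j$.
2. Choose a link $e_j$ of this copy with probability proportional to its target length. Let $t_j$ be its scaled target.

Let $d_j^+$ be $d_j$ with an edge of length $t_j$ added along $e_j$. The true metric on types is $d=d_L^+$.

Leaving a copy and returning through its other terminal never helps, because $t_{j-1}$ is at most the previous distance between the terminals. On copy $j$, therefore, $d_j$ is the scaled norm and $d_j^+$ is the scaled $g_{e_j}$.

Every $u_j$ is a multiple of 100, so distances between distinct types are positive integers. A level-$j$ type is within $t_{j-1}\le U/3^{j-1}$ of a terminal of its copy, so all these metrics have diameter at most $5U$.

For distinct types $a,b$ whose larger level is $j$, define
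$$\hat d(a,b)=\begin{cases}d_j^+(a,b)&\text{if both have level }j,\\ d_j(a,b)&\text{otherwise.}\end{cases}$$

**Lemma 5.2.** *On types, $d\le\hat d\le(1+\epsilon)d$.*

*Proof.* Later copies attach to $\mathcal T_j$ only at the ends of $e_j$. Let $t'_j\le t_j$ be the length of the shortest route between these ends through the later copies and the final edge, with $t'_L=t_L$. On $\mathcal T_j$, the metric $d$ is $d_j$ with an edge of length $t'_j$ added along $e_j$. In particular, $d\le\hat d$.

We show by downward induction that $t'_j\ge(1-\frac1{75K})t_j$. Suppose this holds for some $j\ge1$. Since $t_j\le Ku_j$, the added edge saves at most $0.02u_j+u_j/75\le0.04u_j$. Hence
$$t'_{j-1}\ge t_{j-1}-0.04u_j=\Big(1-\frac1{75K}\Big)t_{j-1}.$$

Pairs within level $j$ thus satisfy $d\ge(1-\frac1{75K})d_j^+$. A level-$j$ type and an older type have $d_j\ge Ku_j$, so they satisfy $d\ge(1-0.04/K)d_j$. □

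**Vertices.** List the tiers as follows: first $\mathcal T_0$, then the tiers of level 1 from highest to lowest, then those of level 2, and so on. Give each type $a$ in the $i$-th listed tier the weight $\pi_a=M^{-i}$.

Each vertex independently receives type $a$ with probability $\pi_a$, and otherwise receives the symbol $\bot$. This assignment is independent of the chosen links. There are $P=2+3KL\le8Q^2$ types, so $\bot$ has probability at least $1/2$.

The graph is complete, with the following metric weights:

- Distinct vertices of the same type are at distance 1.
- Vertices of different types are at the distance of their types.
- A $\bot$-vertex is at distance $5U$ from every other vertex.

Pairwise estimates are defined in the same way from $\hat d$. The oracle answers $(S,v)$ with the smallest estimate between $v$ and a member of $S$. By Lemma 5.2, it is a $(1+\epsilon)$-oracle. We may assume that every call has $v\notin S\ne\emptyset$, so that all answers lie in $[n]$.

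### 5.3. What an Evaluation Can See

Fix a deterministic algorithm without memory. Let $v_x$ denote the first vertex of type $x$.

For a chain point $x$ of level $j\ge1$, call a type *visible* if it lies in the cone of $x$ or has level less than $j$. For $j=0$, the visible types are those of $\mathcal T_0$. All other types are *hidden*.

Every visible $a$ and hidden $c$ have a visible *blocker* $b=b(a,c)$ with two properties. First, $\pi_b\ge M\pi_c$. Second, whenever $x\in e_j$, the estimate from an $a$-vertex to a $b$-vertex is at most that to a $c$-vertex. If $\pi_a>\pi_c$, take $b=a$. Otherwise both types have level $j$, and we take the point from Lemma 5.1(2), whose choice does not depend on $e_j$.

The *masked oracle* for $x$ treats hidden types as $\bot$, and uses $d_j$ for visible pairs of level $j$. It does not depend on $e_j,\dots,e_L$. If $x\in e_j$, its estimates between visible types are the real ones, by Lemma 5.1(1).

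We expose vertex types in rounds $j=0,\dots,L$. At the start of round $j$, the earlier links are fixed and a set $F$ of vertices has been exposed. No member of $F$ has level $j$ or more. Let $\pi$ be the weight of a level-$j$ chain point, and put $T=4Q\lceil\log n\rceil$. For a set $S$, let $S^\circ$ consist of the first $T/\pi$ vertices of $S\setminus F$, or all of them if there are fewer.

The round first exposes $V^\circ$. Then, for each level-$j$ chain point $x$, it runs the algorithm from $v_x$ against the masked oracle for $x$. At each call $(S,v)$ it exposes $v$ and $S^\circ$. The round stops and *fails* in any of these cases:

- **(F1)** $V^\circ$ has no vertex of type $x$. Or, at some call, $v$ has a visible type, $S^\circ\ne S\setminus F$, and $S^\circ$ has no vertex of that type.
- **(F2)** At some call $v$ has a hidden type, or some exposed vertex has level greater than $j$.
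- **(F3)** At some call $v$ has a visible type $a$, and $S^\circ$ contains a vertex of a hidden type $c$ but none of type $b(a,c)$.

Unless (F1) occurs, the exposed types determine every masked answer. Hence, conditional on the history, the unexposed types remain independent with their original distribution. Every weight is at least $M/n$, so all rounds together expose at most $O(Q^5)\,n/M\le n/2$ vertices.

**Lemma 5.3.** *Conditional on any successful history, round $j$ fails with probability at most $10^{-3}$. If it succeeds and a level-$j$ chain point $x$ lies in $e_j$, then the real run from $v_x$ equals the masked run, whatever the later links and unexposed types are.*

*Proof.* Consider $V$ together with every set that the algorithm can ask about, from any starting vertex and after any answers in $[n]$. There are at most $n^{Q+2}$ such sets. Let $\mathcal E$ be the following event: for each such $S$ and each type $b$ of level at most $j$, if $|S^\circ|\ge T/\pi_b$, then $S^\circ$ contains a $b$-vertex. A union bound gives
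$$\Pr[\neg\mathcal E]\le n^{Q+2}Pe^{-T}\le1/n.$$
The event $\mathcal E$ excludes (F1), because $\pi_b\ge\pi$ and $|V\setminus F|\ge T/\pi$.

Fix $x$ and condition on the masked types of all vertices. This fixes the masked run from $v_x$. A vertex outside $F$ that is masked as $\bot$ has a given hidden type $c$ with probability at most $2\pi_c$.

For a given call, $v$ is therefore hidden with probability at most $2P/M$. The set $S^\circ$ contains a vertex of a later level with probability at most $(T/\pi)\cdot2P\pi/M$, and the same holds for $V^\circ$.

For (F3), fix $c$ and suppose that $S^\circ$ has no vertex of type $b=b(a,c)$. This condition depends only on the masked types. Either $|S^\circ|\ge T/\pi_b$ and $\mathcal E$ fails, or $S^\circ$ contains a $c$-vertex with probability at most $2\pi_cT/\pi_b\le2T/M$.

Summing over runs, calls and types, the failure probability is at most
$$1/n+O(KQPT/M)=O(Q^6/M)\le10^{-3}.$$

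For the second claim, compare the two runs call by call.

- If $v$ is a $\bot$-vertex, both answers are $5U$.
- If $v$ is visible and $S^\circ\ne S\setminus F$, both answers are 1.
- Otherwise, every hidden vertex of $S$ lies in $S^\circ$ and has a blocker there. Removing the hidden vertices changes neither answer, and the two oracles agree on what remains. □

### 5.4. Accumulating the Loss

Let $Z_j=\min\{U,\operatorname{dist}(\rho(v_x),\rho(v_{x'}))\}$, where $e_j=\{x,x'\}$. Set $Z_j=0$ if either type is absent.

**Lemma 5.4.** *Every deterministic $Q$-call algorithm without memory satisfies*
$$\mathbb E[Z_L/t_L]\ge1.005^L\big(\mathbb E[Z_0/U]-10^{-3}\big).$$

*Proof.* Let $Y_j=Z_j/t_j$ if rounds $0,\dots,j$ succeed, and let $Y_j=0$ otherwise. Then $\mathbb E[Y_0]\ge\mathbb E[Z_0/U]-10^{-3}$.

Condition on a successful history through the choice of $e_{j-1}$. An endpoint of $e_{j-1}$ that has level $i$ is also an endpoint of $e_i$. By Lemma 5.3, the images of both endpoints are already determined, and so is $Y_{j-1}$.

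Suppose round $j$ succeeds. Its masked outputs assign images to all the new chain points, independently of $e_j$. For each link $e$ of the new copy, let $z(e)$ be the distance between the images of its ends, truncated at $U$. Let $t(e)$ be its scaled target. Lemma 5.3 gives $Z_j=z(e_j)$, and the triangle inequality gives $\sum_ez(e)\ge Z_{j-1}$. The mean of $Y_j$ over the choice of $e_j$ is therefore
$$\sum_e\frac{t(e)}{2.98Ku_j}\cdot\frac{z(e)}{t(e)}\ge\frac3{2.98}\,Y_{j-1}.$$
Hence $\mathbb E[Y_j]\ge0.999\cdot\frac3{2.98}\,\mathbb E[Y_{j-1}]\ge1.005\,\mathbb E[Y_{j-1}]$. □

*Proof of Theorem 1.2(1).* Consider a $(Q,s)$-algorithm with expected distortion $D$. We always have $D\ge3/4$, so by decreasing $c$ we may assume $q\ge q_0$. Put $n_0=\lfloor(n/(s+1))^{1/8}\rfloor$. For large $q_0$ we have $n_0\ge M^2$.

Form $(s+1)n_0^7$ blocks, each an independent hard instance on $n_0$ vertices. The parameters $L$ and $U$ now refer to $n_0$. Put distance and estimate $5U$ between different blocks, and make any remaining vertices $\bot$-vertices. The answer to a call $(S,v)$ depends only on the instance in the block of $v$.

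Choose a uniformly random set $\mathcal J$ of $(s+1)n_0^4$ blocks, and a uniformly random block $i\in\mathcal J$. Let $\Xi$ consist of the seed, the memory, $\mathcal J$, $i$, and all instances outside $\mathcal J$.

Given the seed, $\mathcal J$ and the outside instances, the instances in $\mathcal J$ are independent. Their mutual informations with the memory thus sum to at most $s$. So instance $i$ has mutual information at most $n_0^{-4}$ with $\Xi$. By Pinsker's inequality, their joint law is within total variation distance $n_0^{-2}$ of the product law.

Each value of $\Xi$ defines a deterministic algorithm without memory on block $i$. It simulates the given algorithm and handles a call $(S,v)$ as follows:

- If $v$ lies in block $i$, it calls that block's oracle on the part of $S$ in the block. If that part is empty, it answers $5U$.
- If $v$ lies in no block of $\mathcal J$, it answers from $\Xi$.
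- Otherwise it aborts and returns a fixed point.

The values $Z_0$ and $Z_L$ for block $i$ involve at most four real runs. Given $i$, these runs do not depend on the rest of $\mathcal J$. The probability that one of their simulations aborts is therefore at most $4Q/n_0^3\le4n_0^{-2}$.

For the real algorithm, $\mathbb E[Z_L/t_L]\le D$, because the ends of $e_L$ are at distance at most $t_L$. Both types of $e_0$ occur with probability at least $0.999$, and they are at distance at least $U/2$. Non-contractivity then gives $\mathbb E[Z_0/U]\ge0.37$.

Average Lemma 5.4 over $\Xi$ under the product law. Since $Z_0/U\le1$ and $Z_L/t_L\le U\le n_0/5$, we obtain
$$D\ge1.005^L\big(0.37-5n_0^{-2}-10^{-3}\big)-1/n_0\ge1.005^L/4.$$
Finally, $L\ge(\log_Mn_0-2)/(\eta+2)-1\ge\Omega(\gamma q/\log(1/\epsilon))-2$. □

## 6. Conclusion

The failure of the oracle-based candidate of Banihashem et al. (2025) is inherent in the black-box approach. With $n^{1-\Omega(1)}$ bits of memory, the distortion, the number of calls and the inverse accuracy cannot all be polylogarithmic.

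Two ranges of accuracy remain unresolved. For $1/\log^Cn<\epsilon=o(1)$, the exponents in Theorems 1.1(2) and 1.2(1) differ by a factor $O(\log\log n)$. For $\epsilon<1/Q$, our lower bound applies only after raising $Q$ to $1/\epsilon$.

## A. Further Related Work

**Smoothing approximate distances.** The closest positive results are the blurry ball growing of Becker et al. (2020) and the smoothing procedure of Rozhoň et al. (2023). Our repair follows their pattern of removing errors at successively smaller scales. Their calls return distances to all vertices, on auxiliary graphs built from earlier answers, so they fall outside our model. We know of no earlier distortion trade-off for evaluating one vertex at a time from approximate set distances.

**Local Lipschitz filters.** Jha & Raskhodnikova (2013) and Lange et al. (2023) repair an arbitrary function on a known metric using few lookups. Lower bounds for filters require the output to respect that function. In our problem the metric is unknown, and the algorithm may output any embedding.

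**Dynamic distance oracles.** Fully dynamic oracles with constant stretch and small polynomial update time are known (Forster et al., 2023; Haeupler et al., 2024). Theorem 1.2 limits reductions that use only an oracle's stretch guarantee. It does not limit uses of its internal structure.

**Sources of techniques.** Charging losses to volume growth that telescopes across scales goes back at least to Fakcharoenphol et al. (2004) and Krauthgamer et al. (2005). Recursing inside a stretched pair is familiar from online embedding lower bounds (Indyk et al., 2010; Newman & Rabinovich, 2023). There the algorithm cannot see future points, whereas here the graph is fixed and the beacons supply the concealment. Appendix B.1 uses level-dependent lengths in the spirit of Andoni et al. (2020), and random shifts in the spirit of Miller et al. (2013).

## B. Omitted Proofs

### B.1. Proof of Theorem 1.1(2)

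Use the samples and the sets $X(v)$ of Lemma 3.1, and let $\operatorname{lev}(v)=\max\{k:v\in S_k\}$. Make pairwise estimates symmetric by fixing an order for each pair. Put $\theta=20\alpha^4$, and give the pair $\{u,v\}$ the cost
$$\hat d(u,v)\cdot\theta^{-\max\{\operatorname{lev}(u),\operatorname{lev}(v)\}}\,\alpha^{-\min\{\operatorname{lev}(u),\operatorname{lev}(v)\}}.$$
Let $d^*$ be the shortest-path metric for these costs. Then $(\alpha\theta)^{-H}d\le d^*\le\alpha d$.

**Lemma B.1.** *If no shortest $d^*$-path from $v$ to $z$ visits a level above $\operatorname{lev}(z)$, then some shortest path lies inside $X(v)$.*

*Proof.* Take a shortest path with the fewest edges. The multiplier of $\hat d$ in an edge's cost falls by a factor of at least $\alpha$ when either level rises. Suppose a run of equal-level vertices has strictly higher neighbors on both sides. The direct edge between those neighbors is then no more expensive, contradicting our choice of path. Since $z$ has the highest level, the levels are nondecreasing.

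Every prefix is also a shortest path with nondecreasing levels. It thus suffices to show that the last vertex $z$ of such a path lies in $X(v)$. Suppose it does not, and let $k=\operatorname{lev}(z)$. Then some $z'\in S_{k+1}$ has $d(v,z')<\alpha^3d(v,z)$. Let $P\ge d(v,z)$ be the length of the path in $d$.

Group the edges by their lower level $b$ and upper level $t$. Each $t$ has at most two groups, so some group has $d$-length at least $2^{t-k}P/4$. Its cost is at least $\theta^{-k}\alpha^{-b}P/4$.

Let $y$ be the first vertex of this group. Both $d(y,z')$ and $d(z',z)$ are at most $2\alpha^3P$. The route $y,z',z$ therefore costs at most
$$4\alpha^4P\,\theta^{-k-1}\alpha^{-b}=\theta^{-k}\alpha^{-b}P/5.$$
This is cheaper than the path from $y$ onward, a contradiction. □

For a power of two $R$, draw independent standard Gumbel variables $G_z$ for $z\in V$. With $\beta$ a large multiple of $\log n$, define
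$$g(v)=\max_{z\in V}\big\{R\operatorname{lev}(z)+RG_z/\beta-d^*(v,z)\big\}.$$
This function is 1-Lipschitz for $d^*$.

With high probability, $|G_z|<\beta/2$ for all $z$. A maximizer $z$ then has no higher-level vertex on any shortest path from $v$, since that vertex would score more. By Lemma B.1, $g(v)$ can be computed from the pairwise estimates on $X(v)$. This takes $O(N^2\log^4n)\le Q$ calls, which all coordinates share. Comparing the maximizer with $v$ also gives $d^*(v,z)<HR$.

Suppose $2HR\le d^*(u,v)<4HR$. Restrict the maxima for $u$ and $v$ to their open $d^*$-balls of radius $HR$. This changes nothing on the event above. The balls are disjoint, so the restricted maxima are independent. Each is a translate of $R/\beta$ times a Gumbel variable, and has density at most $\beta/(eR)$. They thus differ by at least $R/\beta$ with probability at least $1-2/e>1/4$.

Since $\alpha\le Q$, we have $(\alpha\theta)^H=n^{O(1)}$, so only $O(\log n)$ values of $R$ are needed. Take $\kappa=\Theta(\log n)$ independent coordinates for each, scaled by $\kappa^{-1/p}$. By a Chernoff bound, with high probability every pair is separated by at least a fifth of the coordinates at its scale.

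The image distances then lie between $\Omega(d^*/(H\log n))$ and $O(\log n)\,d^*$. After rescaling, the distortion with respect to $d$ is $\alpha^{O(q)}\cdot O(\log^2n)$. □

### B.2. Proof of Theorem 1.2(2)

For $2\le\alpha<4$, apply part 1 with $\epsilon=1/2$. For $\alpha\ge4$, put $k=\lfloor\alpha/2\rfloor$ and replace the gadget by the points $0,1,2$ on a line. The middle point is the only inner point, and both links have target length $1/k$.

Each level now has one tier. Let $L$ be the largest integer with $M^{L+2}\le n_0$. Put $U=(2k)^{L+1}$ and $u_j=t_{j-1}/2$. All distances are integers, and $5U\le n_0$ because $\alpha\le Q$. Define the estimates as in Section 5.2.

At most one of the two links of a copy is ever shortened, so $t'_j\ge t_j/2$. The ends of $e_j$ are at $d_j$-distance at most $kt_j$. Hence $d_j/\alpha\le d\le d_j$ on $\mathcal T_j$, and the estimates form an $\alpha$-oracle. The ends of $e_0$ remain at distance at least $U/2$.

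Every hidden type now belongs to a later level, so $b(a,c)=a$ is always a blocker. Lemma 5.3 holds with the same proof. In Lemma 5.4, the targets now sum to $t_{j-1}/k$, so the factor $1.005$ becomes $0.999k$. The argument that removes memory is unchanged, and gives $D\ge(0.999k)^L/4$. For $q\ge q_0$ we have $L=\Omega(\gamma q)$, which proves the claim. □
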